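# The Minimum Width of Generalizable Memorization Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A ReLU network of constant width can memorize any finite dataset. Yu, Gao, Zhang and Miao showed that narrow memorization networks can nevertheless fail to generalize on $\mathcal D(n,c)$, the class of distributions on $[0,1]^n$ whose two classes are at distance at least $c$. They concluded that the width has to reach the dimension $n$. We ask how the necessary width depends on $c$, and prove that it is $n-\Theta(c\sqrt n)$ whenever $c\sqrt n$ exceeds a constant multiple of $\ln n$.

First, we give an efficient memorization algorithm of width $n-\Omega(c\sqrt n)$ whose error, given enough samples, is $e^{-\Omega(c\sqrt n)}$ on every distribution in the class. Second, we construct a distribution on which every network of width $n-k$ has accuracy at most $\frac12+O(c\sqrt n/k)^{k/2}$. Third, we show that the error exponent $c\sqrt n$ is optimal, and does not improve with the width until only $O(c^2)$ dimensions are discarded. The algorithm rests on a new dimension reduction theorem. Under an arbitrary probability measure on the unit ball, a random projection of codimension $k\ge\ln n$ determines a 1-Lipschitz function up to $O(k/n)$, although it determines the point itself only up to $O(\sqrt{k/n})$.

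## 1 Introduction

A memorization network is a network that fits a given finite dataset. Fitting requires very little width: $N$ separated points can be memorized at constant width with about $\sqrt N$ parameters [21, 28].

Yu, Gao, Zhang and Miao [32] began the study of when such networks generalize. They work with the class $\mathcal D(n,c)$ of binary distributions on $[0,1]^n$ whose classes are at Euclidean distance at least $c$. One of their main conclusions is that generalization requires width at least the data dimension. The theorem behind it [32, Theorem 5.1] provides, for each width $w$, a distribution on which networks of width $w$ have accuracy at most $0.51$. In that construction $n>1000w$ and $c$ is of order $1/n$.

The separation plays no quantitative role in this statement, although it is the only assumption defining the class. We ask:

> *Given $n$ and $c$, what is the smallest width at which memorization can generalize on every distribution in $\mathcal D(n,c)$?*

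A network of width $n-k$ is constant along some $k$-dimensional subspace. So the question is how many dimensions can be discarded without mixing the classes. Deleting $k$ coordinates lowers squared distances by at most $k$, which is harmless for $k<c^2$. No other subspace gives a better uniform guarantee, because every $k$-dimensional central section of the cube has diameter at least $\sqrt k$. This suggests the answer $n-c^2$, with no saving at all for $c\le1$.

The true answer is $n-\Theta(c\sqrt n)$. Write $\mathrm{Err}(n,c,w)$ for the best error achievable at width $w$ on the worst distribution in $\mathcal D(n,c)$. Our results have three parts.

First, about $c\sqrt n$ dimensions can always be discarded, and they can be chosen without looking at the data.

**Theorem 1.1 (Informal; see Section 4).** *If $k+\ln n\ll c\sqrt n$, then an efficient randomized memorization algorithm of width $n-k$ has expected error $O(S'_{\mathcal D}/N)+e^{-\Omega(c\sqrt n)}$ on every $\mathcal D\in\mathcal D(n,c)$.*

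Here $N$ is the number of samples. The number $S'_{\mathcal D}$ is the efficient memorization sample complexity of [32], with the constant $3.1$ in its definition replaced by $9$.

Second, discarding a constant factor more leaves almost no information about the label.

**Theorem 1.2 (Informal; see Section 5).** *For all $n$, $c$ and $k$, there is a $\mathcal D\in\mathcal D(n,c)$ on which every network of width $n-k$ has accuracy at most $\frac12+O(c\sqrt n/k)^{k/2}$.*

Third, the residual error in Theorem 1.1 is unavoidable. The guess $n-c^2$ gives the right order of saving only if no error is allowed.

**Theorem 1.3 (Informal; see Section 6).** *If $k+2<c^2$, then $\mathrm{Err}(n,c,n-k)=0$. If $k\gg c^2$ and $c\sqrt n\ge\ln n$, then $\mathrm{Err}(n,c,n-k)\ge e^{-O(c\sqrt n)}$.*

For a large absolute constant $C$ and $c\sqrt n\ge C\ln n$, these theorems give three regimes.

| Discarded dimensions $k\ge1$ | $\mathrm{Err}(n,c,n-k)$ |
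|---|---|
| $k<c^2-2$ | $0$ |
| $Cc^2\le k\le c\sqrt n/C$ | $e^{-\Theta(c\sqrt n)}$ |
| $k\ge Cc\sqrt n$ | at least $\frac12-100^{-k}$ |

**Main contributions.**

- We determine the minimum width of generalizable memorization on $\mathcal D(n,c)$, up to a constant factor in the number of discarded dimensions. In particular, width $n$ is necessary when $c\ll1/\sqrt n$ and unnecessary when $c\gg\ln n/\sqrt n$.
- We determine the optimal error exponent in the middle regime and attain it with an efficient memorization algorithm.
- We prove a sharp dimension reduction theorem for Lipschitz functions. It assumes nothing about the measure except bounded support.

## 2 Related work

**Memorization and width.** Constant width suffices for memorization [21, 28], and the trade-off between width and depth is studied in [30]. Memorizing a ball around each point needs more. Width $n$ can be necessary for optimal $\ell_\infty$ robustness [31], and width $\rho^2\min\{N-1,n\}$ can be necessary at Euclidean robustness ratio $\rho$ [15]. Egosi, Yehudai and Shamir [9] use random projections to obtain a robustness ratio of about $N^{-2/w}$ at width $w$, up to factors depending on the dimension. Their guarantee deteriorates with the number of points, so it gives no width below $n$ for the whole class $\mathcal D(n,c)$. The result closest to ours is [32, Theorem 5.1].

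**Minimum width for approximation.** Universal approximation is impossible below width $n$ [18]. On a compact domain, width $n+1$ suffices for scalar functions in the uniform norm [11], and width $\max\{n,2\}$ suffices in $L^p$ [14]. Topological obstructions to exact classification at width $n$ are studied in [24]. These thresholds concern arbitrary targets. We fix the separation and ask how far below $n$ the width can go.

**Dimension reduction.** Random projections preserve the separation of small sets [13], large-margin classes [2], Gaussian mixtures [8] and convex sets [3]. Recent width bounds for random ReLU layers depend on the Gaussian width [17]. Each of these results uses a bound on the complexity of the classes, whereas our classes may have nearly the metric entropy of the whole cube. Active subspace methods [7] approximate a function by a function of a projection, using a Poincaré inequality for the measure. Quantitative Cramér–Wold theorems [4, 20, 27] compare general measures with their projections, mainly through Hölder exponents in a fixed dimension.

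**Sources of our tools.** That a Lipschitz function is nearly constant on the sphere of a random subspace is Milman's form of Dvoretzky's theorem [19]. We use Schechtman's chaining proof of it [25]. The new step is to apply it around two data points at once. Our learning rule is a one-pass version of Hart's condensed nearest neighbor rule [12], with a deletion step in the spirit of [1]. The hard distributions use random balls, as in the metric partitions of [6], and the product density used for spherical cubes in [16]. The vertex argument in Appendix D is classical in the theory of $n$-widths [22].

## 3 Notation

We write $\|\cdot\|$ for the Euclidean norm, $B(x,r)$ for a closed ball, and $t_+=\max\{t,0\}$. The orthogonal projection onto a subspace $E$ is $P_E$. A *random subspace* has the rotation-invariant distribution. The symbols $C_0,C_1,\dots$ denote fixed absolute constants that are at least $1$, and $C$ denotes an absolute constant that may change from line to line. Throughout, $n\ge2$ and $0<c\le\sqrt n$.

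### 3.1 Neural network

A network $\mathcal F:\mathbb R^n\to\mathbb R$ has hidden layers $X_l=\mathrm{Relu}(W_lX_{l-1}+b_l)$, with $X_0=x$, followed by an affine output. Its width is the size of its largest hidden layer.

A function $\mathcal F$ *ignores* a subspace $E$ if $\mathcal F(x+u)=\mathcal F(x)$ for all $x\in\mathbb R^n$ and $u\in E$. A network of width at most $n-k$ ignores some $k$-dimensional subspace of $\ker W_1$. Our lower bounds use only this fact, so they hold for every depth and every activation function.

### 3.2 Data distribution

Let $\mathcal D$ be a distribution on $[0,1]^n\times\{-1,1\}$, and let $K_y\subset[0,1]^n$ be the support of class $y$. We write $\mathcal D\in\mathcal D(n,c)$ if $\mathrm{dist}(K_1,K_{-1})\ge c$. In upper bounds we assume that both classes are nonempty, since otherwise a constant network is perfect.

The accuracy of $\mathcal F$ is $A_{\mathcal D}(\mathcal F)=\mathbb P_{(x,y)\sim\mathcal D}(\mathrm{Sgn}(\mathcal F(x))=y)$.

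**Definition 3.1.** The *worst-case error at width $w$* and the *minimum width for error $\epsilon$* are
$$\mathrm{Err}(n,c,w)=\sup_{\mathcal D\in\mathcal D(n,c)}\ \inf_{\mathrm{width}(\mathcal F)\le w}\big(1-A_{\mathcal D}(\mathcal F)\big),$$
$$w_\epsilon(n,c)=\min\{w\ge1:\mathrm{Err}(n,c,w)\le\epsilon\}.$$

**Definition 3.2.** For $v\in K_y$, let $L_v=\mathrm{dist}(v,K_{-y})$. Let $S'_{\mathcal D}$ be the least number of balls $B(v,L_v/9)$, with $v\in K_1\cup K_{-1}$, that cover $K_1\cup K_{-1}$.

This is [32, Definition 7.1] with $9$ in place of $3.1$. The number is finite because $L_v\ge c$.

### 3.3 Memorization algorithm

A network *memorizes* a dataset $\mathcal D_{tr}=\{(x_i,y_i)\}_{i=1}^N$ if $y_i\mathcal F(x_i)>0$ for all $i$. A randomized *memorization algorithm* outputs such a network with probability one, provided that no point carries both labels. We call it *efficient* if it uses $\mathrm{poly}(n,N)$ real arithmetic operations, comparisons, square roots, and Gaussian or uniform random samples.

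## 4 Generalizable memorization with width below the dimension

In this section we show that a random projection of codimension about $c\sqrt n$ keeps almost all of the two classes apart. We then turn this into a memorization algorithm.

### 4.1 Dimension reduction for Lipschitz functions

**Theorem 4.1.** *Let $2\le k\le n-1$ and $s\ge k+\ln n$. Let $f:\mathbb R^n\to\mathbb R$ be 1-Lipschitz and let $\mathbb B$ be a ball of radius $R$. To every $k$-dimensional subspace $E$ one can assign a closed set $G_E\subset\mathbb B$ such that:*

*(1) For each fixed $x\in\mathbb B$ and a random $E$, we have $\mathbb P(x\notin G_E)\le e^{-s}$.*

*(2) For every $E$ and all $x,z\in G_E$,*
$$|f(x)-f(z)|\le3\|P_{E^\perp}(x-z)\|+C_1\frac{Rs}{n}.$$

**Proof Idea.** *Suppose that $x$ and $z$ lie in the same translate of $E$. Typically they are at distance $t\lesssim R\sqrt{k/n}$. On this translate, $f$ is typically radial about $x$ up to an error $t\sqrt{k/n}$, and likewise about $z$. Complete $x,z$ to an equilateral triangle inside the translate. The value of $f$ at the third vertex is close to $f(z)$ by radiality about $x$, and close to $f(x)$ by radiality about $z$. The two factors $\sqrt{k/n}$ multiply. The proof is in Appendix A.*

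The exceptional event in (1) concerns a single point, while (2) holds for all pairs of remaining points. No union bound over pairs is needed, so the theorem applies to arbitrary measures.

**Corollary 4.2.** *In the setting of Theorem 4.1, let $\mu$ be any probability measure on $\mathbb B$. There are a $k$-dimensional subspace $E$ and a 3-Lipschitz function $g$ on $E^\perp$ such that $|f-g\circ P_{E^\perp}|\le C_1Rs/n$ outside a set of $\mu$-measure at most $e^{-s}$.*

*Proof.* By Fubini's theorem, some $E$ satisfies $\mu(G_E)\ge1-e^{-s}$. Put $g(v)=\inf_{z\in G_E}\big(f(z)+3\|v-P_{E^\perp}z\|\big)$. For $x\in G_E$, the choice $z=x$ gives $g(P_{E^\perp}x)\le f(x)$, and (2) gives $g(P_{E^\perp}x)\ge f(x)-C_1Rs/n$. ∎

### 4.2 An efficient memorization algorithm

**Theorem 4.3.** *There is an efficient randomized memorization algorithm $\mathcal L$, taking a dataset and an integer $k\ge1$ as input, with the following property. If $c\sqrt n\ge C_2(k+\ln n)$ and $\mathcal D\in\mathcal D(n,c)$, then for $\mathcal D_{tr}\sim\mathcal D^N$ the network $\mathcal L(\mathcal D_{tr})$ has width at most $n-k$ and depth $O(nN)$, and*
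$$\mathbb E\big[1-A_{\mathcal D}(\mathcal L(\mathcal D_{tr}))\big]\le\frac{2S'_{\mathcal D}+2}{N}+e^{-c\sqrt n/C_2}.$$
*In particular, $\mathrm{Err}(n,c,n-k)\le e^{-c\sqrt n/C_2}$.*

**Proof Idea.** *The first layer is a random projection. We apply Theorem 4.1 to the distance from each class. Outside an exceptional set, the projected classes keep nearly a third of their local separation. A single exceptional sample could still mislead a nearest neighbor rule on many test points, so we delete any stored sample that has caused two mistakes. Finally we add small bumps to fit all training labels. The proof is in Appendix B.*

**Remark 4.4.** The algorithm does not need to know $c$ or $S'_{\mathcal D}$. By Markov's inequality, it reaches accuracy $1-\epsilon$ with probability $1-\delta$ when $N\ge4(S'_{\mathcal D}+1)/(\epsilon\delta)$ and $\epsilon\delta\ge2e^{-c\sqrt n/C_2}$.

## 5 Lower bound for the width

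We now show that the number of dimensions discarded in Theorem 4.3 is optimal, even if the network is chosen with full knowledge of the distribution.

**Theorem 5.1.** *For all $n$, $c$ and $1\le k\le n-1$, there is a $\mathcal D\in\mathcal D(n,c)$ such that every measurable function $\mathcal F$ that ignores some $k$-dimensional subspace satisfies*
$$A_{\mathcal D}(\mathcal F)\le\frac12+\Big(\frac{C_3\,c\sqrt n}{k}\Big)^{k/2}.$$
*In particular, this holds for every network of width at most $n-k$.*

**Proof Idea.** *Scatter randomly labeled balls of radius $nc/k$, and delete the points of each ball that are within distance $c$ of another ball. About an $e^{-k}$ fraction of space survives. A typical $k$-dimensional section passes through so many balls that their labels nearly cancel. We weight the cube by a density that vanishes at the boundary, which keeps typical sections large for every subspace. A concentration argument then handles all subspaces at once. The proof is in Appendix C.*

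Together, Theorems 4.3 and 5.1 answer our question.

**Corollary 5.2.** *If $c\sqrt n\ge C_4\ln n$ and $e^{-c\sqrt n/C_4}\le\epsilon<0.49$, then*
$$n-C_4\,c\sqrt n\ \le\ w_\epsilon(n,c)\ \le\ n-\frac{c\sqrt n}{C_4}.$$

*Proof.* For the upper bound, take $k=\lceil c\sqrt n/C_4\rceil$. Then $k+\ln n\le4c\sqrt n/C_4$, so Theorem 4.3 applies when $C_4\ge4C_2$.

For the lower bound, take $k=\lceil10^4C_3c\sqrt n\rceil$, which is at most $C_4c\sqrt n$ for large $C_4$. If $k\ge n$, there is nothing to prove. Otherwise Theorem 5.1 gives $\mathrm{Err}(n,c,n-k)\ge\frac12-100^{-k}\ge0.49$. ∎

**Remark 5.3.** The case $k=1$ of Theorem 5.1 shows that width $n-1$ cannot guarantee accuracy above $0.51$ when $c\le10^{-4}/(C_3\sqrt n)$. This proves the conclusion of [32] in its literal form. Theorem 4.3 shows that the conclusion fails once $c\ge C_2(1+\ln n)/\sqrt n$.

**Remark 5.4.** For $k\ge\ln n$ and $s=2k$, the additive term in Theorem 4.1 is optimal up to a constant. Take the distribution of Theorem 5.1 with $c=10^{-4}k/(C_3\sqrt n)$, and let $f=\mathrm{dist}(\cdot,K_1)$ and $R=\sqrt n/2$. Then $c=\Theta(Rk/n)$. An additive term smaller than $c$ would make the projections of $K_1\cap G_E$ and $K_{-1}\cap G_E$ disjoint. For some $E$ this would give accuracy at least $1-e^{-s}>0.51$, a contradiction.

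## 6 Optimal error above the minimum width

One might expect the residual error in Theorem 4.3 to fall steadily as the network becomes wider. In fact its exponent keeps the same order until only $O(c^2)$ dimensions are discarded.

**Theorem 6.1.** *Let $n\ge3$ and $1\le k\le n-1$.*

*(1) If $k+2<c^2$, then every $\mathcal D\in\mathcal D(n,c)$ has a network of width at most $n-k$ with accuracy $1$.*

*(2) If $k\ge C_5c^2$ and $c\sqrt n\ge\ln n$, then there is a $\mathcal D\in\mathcal D(n,c)$ on which every network of width at most $n-k$ has error at least $e^{-C_5c\sqrt n}$.*

**Proof Idea.** *For (1), delete coordinates. For (2), place $e^{O(c\sqrt n)}$ linear classification problems in distant subcubes. Every $k$-dimensional subspace contains a vector with bounded coordinates and squared norm $O(c\sqrt n)$ that crosses the margin of one of these problems. A shift by such a vector leaves an overlap of $e^{-O(c\sqrt n)}$. The proof is in Appendix D.*

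**Remark 6.2.** By [32, Theorem 4.3], samples from any $\mathcal D\in\mathcal D(n,c)$ can be memorized with a number of parameters independent of $N$. Part (1) shows that this remains true at width $n-k$ when $k+2<c^2$. Under the hypotheses of (2) it is false. Networks of bounded size have finite VC dimension [10], so their training errors converge uniformly to their true errors, and by (2) the true errors are bounded away from zero.

## 7 Conclusion

On $\mathcal D(n,c)$, a memorization network can discard $\Theta(c\sqrt n)$ dimensions and still generalize, and it cannot discard more. A random first layer is optimal in the worst case, up to constant factors in the number of discarded dimensions and in the error exponent. Perfect accuracy allows only $O(c^2)$ dimensions to be discarded.

**Limitation and future work.** Our bounds match only for $c\sqrt n\ge C\ln n$. For smaller $c$ they place the minimum width within $O(\ln n)$ of $n$, and we do not know whether the logarithm in Theorem 4.1 is needed. The constants are large, and we have not shown that the exponent $k/2$ in Theorem 5.1 is optimal. The running time in Theorem 4.3 counts real operations rather than bit operations. Finally, $S'_{\mathcal D}$ can be much larger than the quantity $S_{\mathcal D}$ of [32], and it would be interesting to reach the same width with about $S_{\mathcal D}$ samples.

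## Appendix A. Proof of Theorem 4.1

### A.1 Oscillation on a random sphere

Let $\|\cdot\|_{\psi_2}$ denote the subgaussian norm. We use two standard facts.

- **Lévy's inequality** [29, Theorem 5.1.4]. If $\theta$ is uniform on the unit sphere of $\mathbb R^d$ and $g$ is $\ell$-Lipschitz, then $\|g(\theta)-\mathbb Eg(\theta)\|_{\psi_2}\le C\ell/\sqrt d$.
- **Dudley's inequality** [29, Theorem 8.1.6], applied to the unit sphere $S^{k-1}$. If $\|Z_a-Z_b\|_{\psi_2}\le K\|a-b\|$ for all $a,b\in S^{k-1}$, then for $\lambda\ge0$ we have $\sup_{a,b}|Z_a-Z_b|\le CK(\sqrt k+\lambda)$ with probability at least $1-2e^{-\lambda^2}$.

For a 1-Lipschitz function $f$, define
$$\omega(x,E,t)=\max\{|f(x+u)-f(x+v)|:\ u,v\in E,\ \|u\|=\|v\|=t\}.$$
This quantity is 2-Lipschitz in $t$ and continuous in $(x,E)$. The next lemma is known [19, 25]. We include its short proof.

**Lemma A.1.** *Fix $x,v\in\mathbb R^n$ and $t,\lambda\ge0$, and let $E$ be a random $k$-dimensional subspace. Each of the inequalities*
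$$\omega(x,E,t)\le C_0\,t\,\frac{\sqrt k+\lambda}{\sqrt n},\qquad\|P_Ev\|\le C_0\|v\|\,\frac{\sqrt k+\lambda}{\sqrt n}$$
*holds with probability at least $1-2e^{-\lambda^2}$.*

*Proof.* Write $E=O\mathbb R^k$ with $O$ uniform in the orthogonal group. Put $Z_a=f(x+tOa)$ for unit vectors $a\in\mathbb R^k$.

For $a\ne b$, the vectors $m=(a+b)/2$ and $d=(a-b)/2$ are orthogonal. Given $Om$, the vector $\theta=Od/\|d\|$ is uniform on the unit sphere of $(Om)^\perp$, a space of dimension at least $n-1$. Moreover,
$$Z_a-Z_b=f(x+tOm+t\|d\|\theta)-f(x+tOm-t\|d\|\theta).$$
This is an odd function of $\theta$, so its conditional mean is zero. It is also $t\|a-b\|$-Lipschitz in $\theta$. Lévy's inequality gives $\|Z_a-Z_b\|_{\psi_2}\le Ct\|a-b\|/\sqrt n$, and Dudley's inequality gives the first claim.

For the second claim we may assume $v\ne0$. Apply the first claim with $f=\langle\cdot,v\rangle/\|v\|$ and $t=1$, for which $\omega=2\|P_Ev\|/\|v\|$. ∎

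### A.2 The proof of Theorem 4.1

Let $o$ be the center of $\mathbb B$. Put $\beta=3C_0\sqrt{s/n}$ and $T=2\beta R$. Define $G_E$ as the set of $x\in\mathbb B$ such that
$$\|P_E(x-o)\|\le\beta R\qquad\text{and}\qquad\omega(x,E,jT/n)\le\beta T\quad\text{for }j=1,\dots,n.$$
These conditions are closed in $(x,E)$.

**Part One: the exceptional probability.** Apply Lemma A.1 with $\lambda=2\sqrt s$, so that $\sqrt k+\lambda\le3\sqrt s$. Since $s\ge2+\ln n$,
$$\mathbb P(x\notin G_E)\le2(n+1)e^{-4s}\le e^{-s}.$$

**Part Two: the equilateral triangle.** Since $\omega$ is 2-Lipschitz in $t$ and $\beta\ge2/n$, every $x\in G_E$ satisfies
$$\omega(x,E,t)\le\beta T+2T/n\le2\beta T\qquad\text{for all }0\le t\le T.\tag{A.1}$$

Let $x,z\in G_E$, and write $z-x=u+p$ with $u\in E$ and $p\in E^\perp$. Then $\|u\|\le2\beta R=T$. Because $\dim E\ge2$, there is a $v\in E$ with $\|v\|=\|v-u\|=\|u\|$. Consider the sequence of points
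$$z,\qquad x+u,\qquad x+v,\qquad z+(v-u),\qquad z-u,\qquad x.$$

The first, third and fifth steps are translations by $\pm p$, so each changes $f$ by at most $\|p\|$. The second step stays on the sphere of radius $\|u\|$ about $x$ in $x+E$. The fourth stays on the sphere of radius $\|u\|$ about $z$ in $z+E$. By (A.1), each of these two steps changes $f$ by at most $2\beta T$. Therefore
$$|f(x)-f(z)|\le3\|p\|+4\beta T=3\|p\|+72C_0^2\,\frac{Rs}{n}.$$
The theorem holds with $C_1=72C_0^2$. ∎

## Appendix B. Proof of Theorem 4.3

Set $C_2=14C_1$ and $m=n-k-2$. The hypothesis gives $n\ge c\sqrt n\ge14k$, so $m\ge1$.

### B.1 Computing maxima with two extra neurons

The following device is standard; compare [11].

**Lemma B.1.** *Let $U\in\mathbb R^{m\times n}$. Let $g:\mathbb R^m\to\mathbb R$ be a linear combination of maxima of affine functions, involving $q$ affine functions in total. Then $g(Ux)$ is computed on $[0,1]^n$ by a network of width $m+2$ and depth $O(q)$, which can be constructed efficiently.*

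*Proof.* In each layer, $m$ neurons carry $Ux$ and one neuron carries the sum of the terms completed so far. These values are bounded on the cube, so after adding a large constant they pass through the ReLU unchanged.

Suppose that the current partial maximum $a$ is an affine function of the present layer, and that $\ell$ is the next affine function. The last neuron of the next layer computes $(a-\ell(Ux))_+$. Then
$$\max\{a,\ell(Ux)\}=\ell(Ux)+(a-\ell(Ux))_+$$
is an affine function of that layer. When a maximum is complete, add the required multiple of it to the sum and begin the next one. ∎

### B.2 The algorithm

**Step One: projection.** Orthonormalize the rows of an $m\times n$ standard Gaussian matrix to obtain $U$. Then $E=\ker U$ is a random subspace of dimension $k+2$, and $\|Ux\|=\|P_{E^\perp}x\|$. Put
$$u_i=Ux_i,\qquad\rho=\min\{\|u_i-u_j\|:y_i\ne y_j\}.$$
Almost surely $\rho>0$. If only one label occurs, set $\rho=\infty$.

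**Step Two: selection.** Let $\ell_i(u)=\|u\|^2-\|u-u_i\|^2$. This function is affine in $u$ and takes values in $[-n,n]$ on $U[0,1]^n$. For a set $I$ of indices, define
$$H_I(u)=\max_{i\in I,\ y_i=1}\ell_i(u)-\max_{i\in I,\ y_i=-1}\ell_i(u),$$
where an empty maximum equals $-2n$. On $U[0,1]^n$ we have $|H_I|\le3n$. Also, $yH_I(u)>0$ exactly when $I$ contains a sample of label $y$ whose projection is strictly closer to $u$ than those of all samples of label $-y$ in $I$.

Start with $I_0=\emptyset$. For $t=1,\dots,N$, put $I_t=I_{t-1}$ if $y_tH_{I_{t-1}}(u_t)>0$. Otherwise call round $t$ a *mistake*, and obtain $I_t$ from $I_{t-1}$ as follows.

1. If some stored index has label $-y_t$, give a *strike* to the one whose projection is nearest to $u_t$. Break ties by the smallest index.
2. If that index now has two strikes, delete it.
3. Insert $t$.

**Step Three: memorization.** Choose $t^*$ uniformly from $\{0,\dots,N-1\}$. If $\rho=\infty$, output the constant equal to the common label. Otherwise output
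$$\mathcal F(x)=H_{I_{t^*}}(Ux)+4n\sum_{i=1}^Ny_i\Big(1-\frac{\sqrt m}{\rho}\|Ux-u_i\|_\infty\Big)_+.$$

The $i$-th bump vanishes unless $\|Ux-u_i\|<\rho$. So only bumps of label $y_j$ are active at $x_j$, and the $j$-th bump equals $1$ there. Hence $y_j\mathcal F(x_j)\ge4n-3n>0$, and $\mathcal F$ memorizes the dataset.

We have $(1-g)_+=\max\{1,g\}-g$, and $\|u-u_i\|_\infty$ is a maximum of $2m$ affine functions of $u$. By Lemma B.1, $\mathcal F$ is computed by a network of width $m+2=n-k$ and depth $O(nN)$. All steps are efficient.

### B.3 Generalization guarantee

**Part One: good points remain separated.** Put $s=2c\sqrt n/(9C_1)$. Then $s\ge3(k+\ln n)\ge k+2+\ln n$. Apply Theorem 4.1, with subspace dimension $k+2$, to the ball of radius $R=\sqrt n/2$ containing the cube and to the two functions $\mathrm{dist}(\cdot,K_{\pm1})$. The additive term is $C_1Rs/n=c/9$.

Call a point *good* if it lies in both resulting sets $G_E$, and *bad* otherwise. A sample from $\mathcal D$ is independent of $E$, so it is bad with probability at most $2e^{-s}$.

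Take a cover by $S'_{\mathcal D}$ balls $B(v_j,r_j)$ with $r_j=L_{v_j}/9\ge c/9$. Partition the support into *cells* by assigning each point to the first ball that contains it. Each cell carries a single label.

Let $x$ be a good point of cell $j$ with label $y$, and let $z\in K_{-y}$ be good. Since $\mathrm{dist}(x,K_{-y})\ge8r_j$, Theorem 4.1 gives $8r_j\le3\|U(x-z)\|+r_j$. Thus every $x'$ in cell $j$, good or bad, satisfies
$$\|U(x-x')\|\le2r_j<\tfrac73r_j\le\|U(x-z)\|.\tag{B.1}$$

**Part Two: counting mistakes.** Let $M$ be the number of mistakes and $b$ the number of bad training samples. Each deletion takes two strikes, so there are at most $M/2$ deletions. Call a cell *occupied* if it contains a stored sample. There are three kinds of mistakes.

1. *The cell of $x_t$ is unoccupied.* The mistake makes it occupied, and each deletion vacates at most one cell. So there are at most $S'_{\mathcal D}+M/2$ such mistakes.
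2. *The cell is occupied and $x_t$ is bad.* There are at most $b$ such mistakes.
3. *The cell is occupied and $x_t$ is good.* Then a strike is given, and by (B.1) the sample receiving it is bad. No index receives more than two strikes, so there are at most $2b$ such mistakes.

Therefore $M\le2S'_{\mathcal D}+6b$, and $\mathbb EM\le2S'_{\mathcal D}+12Ne^{-s}$.

Let $(x,y)\sim\mathcal D$ be an independent test sample. Since $(x_t,y_t)$ is independent of $U$ and of the earlier samples,
$$\mathbb P\big(yH_{I_{t^*}}(Ux)\le0\big)=\frac{\mathbb EM}{N}\le\frac{2S'_{\mathcal D}}{N}+12e^{-s}.$$

**Part Three: the effect of the bumps.** Suppose that $yH_{I_{t^*}}(Ux)>0$ but $\mathcal F$ errs at $x$. Then some training sample of label $-y$ satisfies $\|Ux-u_i\|<\rho$. This also holds when $\rho=\infty$.

Among all $N+1$ samples, the test sample then belongs to every oppositely labeled pair of minimum projected distance, and such a pair exists. At most two of the $N+1$ indices can have this property. By exchangeability, the event has probability at most $2/(N+1)$.

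Finally, $s\ge3(1+\ln14)>10$, so $12e^{-s}\le e^{-s/2}\le e^{-c\sqrt n/C_2}$. Adding the bounds from Parts Two and Three proves the error estimate. Letting $N\to\infty$ gives the bound on $\mathrm{Err}$. ∎

## Appendix C. Proof of Theorem 5.1

### C.1 A density with large sections

Let $Q=[-\pi/2,\pi/2]^n$. Define the probability density
$$\psi(x)=\prod_{i=1}^n\frac2\pi\cos^2x_i\quad\text{on }Q,\qquad\psi=0\quad\text{outside }Q.$$
It is even, log-concave, bounded by $1$ and $\sqrt n$-Lipschitz. Under $\psi$ the coordinates are independent, and $\mathbb E[1/\cos^2x_i]=2$.

For $x$ in the interior of $Q$ and any $u\in\mathbb R^n$,
$$\sqrt{\psi(x+u)\psi(x-u)}\ \ge\ \psi(x)\prod_{i=1}^n\Big(1-\frac{u_i^2}{\cos^2x_i}\Big)_+.\tag{C.1}$$
Indeed, if the right side is nonzero, then $|u_i|<\cos x_i\le\pi/2-|x_i|$ for all $i$, so $x\pm u\in Q$. Then (C.1) follows from
$$\cos(x_i+u_i)\cos(x_i-u_i)=\cos^2x_i-\sin^2u_i\ge\cos^2x_i-u_i^2.$$

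**Lemma C.1.** *Let $E$ be any $k$-dimensional subspace and let $\Psi(x)=\int_E\psi(x+u)\,du$. Then*
$$\int_Q\frac{\psi(x)^2}{\Psi(x)}\,dx\le e^{18k}.$$

*Proof.* Let $g$ be a standard Gaussian vector in $E$. Its density on $E$ is at most $1$, and the variances $\sigma_i^2=\mathbb Eg_i^2$ of its $n$ coordinates sum to $k$. Fix $x$ in the interior of $Q$. Symmetrizing in $u$, and using the arithmetic–geometric mean inequality and (C.1), we get
$$\frac{\Psi(x)}{\psi(x)}\ge\int_E\prod_i\Big(1-\frac{u_i^2}{\cos^2x_i}\Big)_+du\ \ge\ \mathbb E\prod_i\Big(1-\frac{g_i^2}{\cos^2x_i}\Big)_+.$$

Šidák's inequality [26] states that every centered Gaussian vector satisfies $\mathbb P(|g_i|\le t_i\text{ for all }i)\ge\prod_i\mathbb P(|g_i|\le t_i)$. Since $(1-v^2)_+=\int_0^1\mathbf 1(|v|\le\sqrt t)\,dt$, the last expectation is at least the product of the expectations of its factors.

For a standard normal variable $\zeta$ and $a\ge0$, we claim that $\mathbb E(1-a\zeta^2)_+\ge1/(1+9a)$. If $a\le1/2$, the left side is at least $1-a\ge1/(1+2a)$. If $a>1/2$, then, since the normal density exceeds $0.24$ on $[-1,1]$, the left side is at least
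$$\tfrac12\,\mathbb P\big(|\zeta|\le(2a)^{-1/2}\big)\ge\frac{0.24}{\sqrt{2a}}\ge\frac{0.24}{2a}\ge\frac1{9a}.$$

It follows that $\psi(x)/\Psi(x)\le\prod_i(1+9\sigma_i^2/\cos^2x_i)$. Integrating against $\psi$ gives the bound $\prod_i(1+18\sigma_i^2)\le e^{18k}$. ∎

### C.2 Construction of the distribution

We work on $Q$ with separation $\gamma=\pi c$, and rescale to the unit cube at the end. Put
$$r=\frac{n\gamma}{k},\qquad\tau=\frac r{\sqrt n}=\frac{\pi c\sqrt n}{k}.$$
We may assume that $\tau$ is below any fixed absolute constant, and in particular that $\tau\le1/2$. Otherwise the theorem is trivial for large $C_3$.

Let $\Omega=B(0,4\sqrt n)$. Its volume satisfies $|\Omega|\le(4\sqrt{2\pi e})^n\le17^n$. Since $Q\subset B(0,2\sqrt n)$ and $\gamma\le r\le\sqrt n/2$, we have $B(x,r+\gamma)\subset\Omega$ for every $x\in Q$. Put
$$q=\Big(\frac{r+\gamma}{4\sqrt n}\Big)^n\le(\tau/2)^n,\qquad M=\lfloor1/q\rfloor,$$
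so that $1/2\le Mq\le1$.

Choose centers $a_1,\dots,a_M$ uniformly in $\Omega$ and labels $y_1,\dots,y_M$ uniformly in $\{-1,1\}$, all independently. Say that $j$ *owns* $x$ if $\|x-a_j\|\le r$ and $\|x-a_i\|>r+\gamma$ for all $i\ne j$. Set $h(x)=y_j$ if $j$ owns $x$, and $h(x)=0$ if $x$ has no owner. By the triangle inequality, points with different owners are more than $\gamma$ apart.

Let $Z=\int|h|\psi$. When $Z>0$, let $\mathcal D$ have density $|h|\psi/Z$ and label $h(x)$. Its classes are at distance at least $\gamma$. Every point of $Q$ has the same probability of being owned, so
$$\mathbb EZ=Mq\Big(1+\frac kn\Big)^{-n}(1-q)^{M-1}\ge\frac12\cdot e^{-k}\cdot e^{-1}\ge\frac{e^{-k}}6.\tag{C.2}$$

For a $k$-dimensional subspace $E$, define
$$\Delta(E)=\int_{E^\perp}\Big|\int_E(h\psi)(z+u)\,du\Big|\,dz.$$
If $\mathcal F$ ignores $E$, then
$$A_{\mathcal D}(\mathcal F)\le\frac12+\frac1{2Z}\int\mathrm{Sgn}(\mathcal F)\,h\psi\le\frac12+\frac{\Delta(E)}{2Z}.\tag{C.3}$$

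### C.3 The proof of Theorem 5.1

**Part One: a fixed subspace.** Let $x,x'\in Q$. Averaging over the labels shows that $\mathbb E\,h(x)h(x')$ is the probability that $x$ and $x'$ have a common owner. The center of such an owner lies in $B(x,r)\cap B(x',r)$. This set is empty or is contained in a ball of radius $(r^2-\|x-x'\|^2/4)^{1/2}$. Since $Mq\le1$,
$$\mathbb E\,h(x)h(x')\le\Big(1-\frac{\|x-x'\|^2}{4r^2}\Big)_+^{n/2}\le\exp\Big(-\frac{\|x-x'\|^2}{8\tau^2}\Big).$$
Using $\psi(x)\psi(x')\le(\psi(x)^2+\psi(x')^2)/2$ and integrating the Gaussian factor, we obtain, for each $z\in E^\perp$,
$$\mathbb E\Big(\int_E(h\psi)(z+u)\,du\Big)^2\le(8\pi\tau^2)^{k/2}\int_E\psi(z+u)^2\,du.$$
We have $\int_{E^\perp}\Psi=1$. So the Cauchy–Schwarz inequality and Lemma C.1 give
$$\mathbb E\Delta(E)\le(8\pi\tau^2)^{k/4}\Big(\int_Q\frac{\psi^2}{\Psi}\Big)^{1/2}\le(C\tau)^{k/2}.\tag{C.4}$$

**Part Two: a net of subspaces.** Let $\eta=\tau^n$. By the volume bound, the orthogonal group has an $\eta$-net in operator norm with at most $(3/\eta)^{n^2}$ elements. Hence there is a family $\mathcal N$ of $k$-dimensional subspaces with $\ln|\mathcal N|\le3n^3/\tau$ and the following property. Every $k$-dimensional subspace equals $OE$ for some $E\in\mathcal N$ and some orthogonal $O$ with $\|O-I\|\le\eta$.

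Changing one pair $(a_j,y_j)$ changes $h$ only on two balls of radius $r+\gamma$. Since $\psi\le1$, it changes $\Delta(E)$ by at most $d=4q|\Omega|$. The bounded differences inequality [5, Section 6.1] gives
$$\mathbb E\,e^{\lambda(\Delta(E)-\mathbb E\Delta(E))}\le e^{\lambda^2Md^2/8}\qquad\text{for all }\lambda>0.$$
Here $Md^2\le16q|\Omega|^2\le C^n\tau^n$. The maximal inequality for subgaussian variables [5, Section 2.5] now yields
$$\mathbb E\max_{E\in\mathcal N}\big(\Delta(E)-\mathbb E\Delta(E)\big)\le\sqrt{\tfrac12Md^2\ln|\mathcal N|}\le C^n\tau^{(n-1)/2}.\tag{C.5}$$

**Part Three: all subspaces.** Let $O$ be orthogonal with $\|O-I\|\le\eta$. It moves each point of $B(0,2\sqrt n)$ by at most $\delta=2\eta\sqrt n$, and $\delta/r=2\tau^{n-1}\le1$. A change of variables gives
$$|\Delta(OE)-\Delta(E)|\le\int|\psi(Ox)-\psi(x)|\,dx+\int|h(Ox)-h(x)|\,\psi(x)\,dx.$$
The first integral is at most $\sqrt n\,\delta\,|\Omega|\le C^n\tau^n$.

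For the second integral, call $x\in Q$ *unstable* if some distance $\|x-a_j\|$ is within $\delta$ of $r$ or of $r+\gamma$. This notion does not depend on $O$, and $h(Ox)=h(x)$ unless $x$ is unstable. Bounding the volumes of the two spherical shells, we find
$$\mathbb P(x\text{ is unstable})\le M\,\frac{4n\delta\,(r+\gamma+\delta)^{n-1}}{(4\sqrt n)^n}\le2^{n+1}n\,\frac\delta r\le C^n\tau^{n-1}.$$
Consequently,
$$\mathbb E\sup_{E,\ \|O-I\|\le\eta}|\Delta(OE)-\Delta(E)|\le C^n\tau^{n-1}.\tag{C.6}$$

**Part Four: choosing an outcome.** Since $n\ge2$, $k\le n-1$ and $\tau$ is small,
$$C^n\tau^{(n-1)/2}\le(C^4\tau)^{(n-1)/2}\le(C^4\tau)^{k/2}.$$
So (C.4)–(C.6) give $\mathbb E\sup_E\Delta(E)\le(C\tau)^{k/2}$. By (C.2), after enlarging $C$,
$$\mathbb E\sup_E\Delta(E)\le(C\tau)^{k/2}\,\mathbb EZ.$$
Since $\mathbb EZ>0$, some outcome has both $Z>0$ and $\sup_E\Delta(E)\le(C\tau)^{k/2}Z$. Fix this outcome and apply (C.3). Scaling by $1/\pi$ and translating gives the required distribution in $\mathcal D(n,c)$. ∎

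## Appendix D. Proof of Theorem 6.1

### D.1 Zero error

Suppose that $k+2<c^2$. Let $U$ keep the first $m=n-k-2$ coordinates, where $m\ge1$ because $c^2\le n$. The compact sets $UK_1$ and $UK_{-1}$ are at distance at least $d=\sqrt{c^2-k-2}>0$.

Choose a finite $d/2$-net inside each of them, and form the function $H_I$ of Appendix B.2 from these labeled points. Then $yH_I(Ux)>0$ for every $x\in K_y$. By Lemma B.1, this function is computed at width $n-k$. This proves (1).

### D.2 A small set of directions

For (2), put $\kappa=c\sqrt n$ and $\gamma=3\pi c$. By hypothesis, $\kappa\ge\ln n>1$. Since $C_5c^2\le k<n$, we also have $\kappa\le n/\sqrt{C_5}$. We take $C_5\ge36\pi^2$.

**Lemma D.1.** *There is a set $\Xi$ of at most $e^{C\kappa}$ unit vectors, with $C$ independent of $C_5$, that has the following property. For every $k$-dimensional subspace $E$, there are $u\in E$ and $\xi\in\Xi$ with*
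$$\|u\|_\infty\le\tfrac12,\qquad\|u\|^2\le72\pi^2\kappa,\qquad\langle\xi,u\rangle\ge\gamma.$$

*Proof.* Split the coordinates into at most $2n/\kappa$ nonempty blocks, each of size at most $\lceil\kappa\rceil$. For each block, take a $1/2$-net of the unit vectors supported on it. Let $\Xi_1$ be the union of these nets. By the volume bound we may assume $|\Xi_1|\le n5^{\lceil\kappa\rceil}\le e^{C\kappa}$. Every vector $u$ has a block of norm at least $\|u\|\sqrt{\kappa/(2n)}$, so
$$\max_{\xi\in\Xi_1}\langle\xi,u\rangle\ge\frac{\|u\|}2\sqrt{\frac\kappa{2n}}.\tag{D.1}$$

Let $j=\lceil4\gamma^2\rceil$. Then $j\le k$, because $k$ is an integer with $k\ge36\pi^2c^2$. Let $\Xi_2$ consist of the vectors with exactly $j$ nonzero entries, each equal to $\pm1/\sqrt j$. If $j=1$, then $|\Xi_2|=2n\le e^{2\kappa}$. If $j\ge2$, then $j\le8\gamma^2$, and the inequality $\ln t\le\sqrt t$ gives
$$|\Xi_2|\le(2en/j)^j\le e^{\sqrt{2enj}}\le e^{C\kappa}.$$
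Put $\Xi=\Xi_1\cup\Xi_2$.

Given $E$, let $v$ be a vertex of the $k$-dimensional polytope $E\cap[-\frac12,\frac12]^n$. At least $k$ coordinates of $v$ equal $\pm\frac12$. There are two cases.

- If $\|v\|^2\ge72\pi^2\kappa$, shrink $v$ to a vector $u$ with $\|u\|^2=72\pi^2\kappa$. By (D.1), some $\xi\in\Xi_1$ has $\langle\xi,u\rangle\ge3\pi\kappa/\sqrt n=\gamma$.
- Otherwise take $u=v$, and let $\xi\in\Xi_2$ match the signs of $j$ coordinates of $v$ that equal $\pm\frac12$. Then $\langle\xi,u\rangle=\sqrt j/2\ge\gamma$. ∎

### D.3 Construction of the distribution

By Hoeffding's inequality, a Hamming ball of radius $n/4$ contains at most an $e^{-n/8}$ fraction of $\{0,1\}^n$. A greedy choice therefore gives at least $e^{n/8}$ words at pairwise Hamming distance greater than $n/4$. For each such word $b$, consider the subcube $\frac23b+[0,\frac13]^n$. These subcubes are at pairwise Euclidean distance at least $\sqrt n/6\ge c$.

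For large $C_5$ we have $|\Xi|\le e^{Cn/\sqrt{C_5}}\le e^{n/8}$, so each $\xi\in\Xi$ can be given its own subcube. Identify that subcube with $Q$ by a translation and a dilation by $3\pi$, which turns distance $c$ into $\gamma$. In these coordinates, place on it the measure
$$\psi(x)\,\mathbf 1\big(|\langle\xi,x\rangle|\ge\gamma/2\big)\,dx,\qquad\text{with label }\mathrm{Sgn}\langle\xi,x\rangle.$$
The sum of these measures has mass at most $|\Xi|$, and the estimate below shows that the mass is positive. Normalizing gives a distribution $\mathcal D\in\mathcal D(n,c)$.

### D.4 Lower bound for the error

Let $\mathcal F$ ignore a $k$-dimensional subspace $E$, and take $u$ and $\xi$ from Lemma D.1. We work in the coordinates of the subcube of $\xi$, in which $\mathcal F$ still ignores $E$. Put
$$W=\{x:|\langle\xi,x\rangle|\le\gamma/2\},\qquad\phi(x)=\min\{\psi(x+u),\psi(x-u)\}.$$
If $x\in W$ and $\phi(x)>0$, then $x+u$ has label $1$ and $x-u$ has label $-1$. The network takes the same value at both points, so it errs on at least one of them. Hence
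$$1-A_{\mathcal D}(\mathcal F)\ge\frac1{|\Xi|}\int_W\phi.$$

The function $\phi$ is even, log-concave and supported in $Q$. By Prékopa's theorem [23], marginals of log-concave functions are log-concave. So the marginal of $\phi$ along $\xi$ is even and nonincreasing on $[0,\infty)$. It is supported in $[-\pi\sqrt n/2,\pi\sqrt n/2]$, and therefore
$$\int_W\phi\ge\min\Big\{1,\frac\gamma{\pi\sqrt n}\Big\}\int\phi\ge\frac1n\int\phi.$$

By (C.1), the identity $\mathbb E[1/\cos^2x_i]=2$ and the bound $u_i^2\le1/4$,
$$\int\sqrt{\psi(x+u)\psi(x-u)}\,dx\ge\prod_i(1-2u_i^2)\ge e^{-4\|u\|^2}.$$
The product under the square root equals $\phi$ times the maximum of the two densities, and that maximum has integral at most $2$. The Cauchy–Schwarz inequality thus gives $\int\phi\ge\frac12e^{-8\|u\|^2}$.

Finally, $\|u\|^2\le72\pi^2\kappa$, $|\Xi|\le e^{C\kappa}$ and $n\le e^\kappa$. For large $C_5$ we conclude that
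$$1-A_{\mathcal D}(\mathcal F)\ge\frac{e^{-576\pi^2\kappa}}{2n|\Xi|}\ge e^{-C_5c\sqrt n}.$$
This proves (2). ∎
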